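# Spurious identification of latent trajectories in Bayesian isotonic regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Stochastically ordered conditional distributions can be modelled by placing a Dirichlet process prior on the law of a latent monotone trajectory. This law is not identified, and one might expect its posterior to remain spread over the identified set. We show that it does not, for trajectories with finitely many levels whose true probabilities are positive and Lipschitz in a continuous predictor. For a fixed precision and a base measure satisfying a positivity condition, the exponential asymptotics of the posterior are given by a variational problem that involves neither. The posterior concentrates on an explicit subset of the identified set, which is nowhere dense when, for example, the predictor has a strictly increasing effect. Under further regularity and orthogonality conditions, it obeys a large deviation principle and selects the solutions of an optimal transport problem whose cost depends on the design. In a two-group model, the design can then steer it arbitrarily close to any point of the subset. For strictly increasing, moderate effects and a base measure with bounded threshold densities, a gamma prior on the precision produces certainty in an incompatible conclusion.

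*Some key words:* Dependent Dirichlet process; Large deviation; Optimal transport; Partial identification; Potential outcome; Quantization; Stochastic ordering.

## 1. INTRODUCTION

When a response tends to worsen with dose, it is natural to imagine that each subject has a monotone dose-response trajectory, of which one point is observed. Hoff (2003) and Dunson & Peddada (2008) built priors for finitely many ordered distributions from this idea. Wang & Dunson (2011) treated a continuous predictor by assigning a Dirichlet process (Ferguson, 1973) to the law $Q$ of the whole trajectory, obtaining a restricted version of the dependent Dirichlet process of MacEachern (1999). Their theory concerns the support of the prior, and they discuss under-identification mainly as a computational matter.

The likelihood depends on $Q$ only through its marginal distributions at each dose. Questions about individuals depend on more. Is harm spread thinly or confined to a susceptible minority? Do the first subjects to show a mild effect also show a severe one first? A posterior sample answers these questions, and large support suggests that its answers will display the uncertainty that the data cannot remove. This article examines whether they do.

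The usual theory of partial identification is reassuring. The conditional prior given the identified parameter is never updated (Poirier, 1998), and in regular finite-dimensional problems the posterior has a nondegenerate limit on the identified set (Gustafson, 2005; Moon & Schorfheide, 2012). There are known exceptions. Rousseau & Mengersen (2011) showed that the posterior of an overfitted finite mixture favours particular representations of the truth, and Florens & Simoni (2021) showed that nonparametric priors can identify otherwise unidentified hyperparameters, almost surely under the prior. Neither result describes the posterior of $Q$ when the true dose-response relation is continuous. For binary responses, where $Q$ is identified, Ghosal & van der Vaart (2007) obtained the contraction rate $(n^{-1}\log n)^{1/3}$; Salomond (2014) obtained it for monotone densities. Such rate calculations lose constants in the exponent, and these constants decide among observationally equivalent laws.

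We find the constants for trajectories with finitely many levels. The key step is a sharp estimate of prior mass: with fixed precision, each effective atom costs a factor $n^{-1/3+o(1)}$, however many jumps it must place correctly. The posterior therefore economizes by putting several jumps on the same trajectory. Under the conditions of § 4, it pairs them by solving a transport problem. Optimal transport has been used deliberately to choose or bound counterfactual laws (Nutz & Wang, 2022; Balakrishnan et al., 2023). Here it arises without being requested, with a cost determined in part by where the experimenter placed the doses.

The cube root in that cost comes from classical quantization theory (Panter & Dite, 1951; Graf & Luschgy, 2000), and our passage to the limit is a $\Gamma$-convergence argument of the kind used for location problems by Bouchitté et al. (2002). We are not aware of an earlier result on the coupling selected by this posterior. Our setting includes the model in § 6 of Wang & Dunson (2011) with finitely many response categories, and normal mixtures with fixed levels and variance. It does not include their spline trajectories with unknown variances.

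## 2. MIXTURES OF MONOTONE TRAJECTORIES

### 2.1. The model and the prior

Fix $m\ge2$. A nondecreasing trajectory from $(0,1)$ to $\{0,\ldots,m\}$ is described by its thresholds:
$$
s_t(x)=\#\{j:t_j\le x\},\qquad t\in T=\{t\in[0,1]^m:t_1\le\cdots\le t_m\}.
$$
Call $t_j$ *free* if $0<t_j<1$. For $0\le a\le b\le m$, the face $T_{ab}$ consists of the trajectories that start at level $a$ and finish at level $b$, so that $t_j=0$ for $j\le a$, $t_j=1$ for $j>b$, and the other coordinates are free.

For a finite measure $R$ on $T$, let $|R|$ be its mass and put $R_j(x)=R(t_j\le x)$ for $0\le x<1$, with $R_0=|R|$ and $R_{m+1}=0$. Given known kernel densities $\phi_0,\ldots,\phi_m$, the model is
$$
f(y\mid x;Q)=\sum_{l=0}^m\{Q_l(x)-Q_{l+1}(x)\}\,\phi_l(y\mid x). \tag{1}
$$
The prior $\Pi$ is $\mathrm{DP}(\alpha H)$. Thus (Sethuraman, 1994)
$$
Q=\sum_{h\ge1}p_h\delta_{\theta_h},\qquad p_h=V_h\prod_{i<h}(1-V_i),
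$$
with independent $V_h\sim\mathrm{Be}(1,\alpha)$ and $\theta_h\sim H$. Until § 5, $\alpha>0$ is fixed.

The observations $(x_i,y_i)$ are independent, $x_i$ has a bounded density $\lambda$, and the true conditional density $f_0$ is (1) with functions $G_j$ in place of $Q_j$. Write $\Pi_n$ for the posterior given $n$ observations. The information matrix $J(x)$ has entries
$$
J_{jj'}(x)=\lambda(x)\int\frac{(\phi_j-\phi_{j-1})(\phi_{j'}-\phi_{j'-1})}{f_0}\,dy\qquad(j,j'=1,\ldots,m),
$$
where $dy$ is the dominating measure.

*Assumption* 1. The $G_j$ are nondecreasing and Lipschitz, with derivatives $g_j$, and $1=G_0>G_1>\cdots>G_m>G_{m+1}=0$ on $[0,1]$. The matrix $J$ is continuous and positive definite on $[0,1]$.

*Assumption* 2. For every $\sigma>0$ and every face, $H$ dominates a positive multiple of Lebesgue measure on the part of that face where the free coordinates are at least $\sigma$ apart from one another. For a one-point face this means that $H(T_{aa})>0$.

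Assumption 2 gives the prior full weak support. It holds for a Poisson process started at a uniformly distributed level and stopped at level $m$. The condition on $J$ holds in each of the following examples if the design densities are continuous and positive on $[0,1]$.

*Example* 1. The response is ordinal, $y=s_t(x)$.

*Example* 2. The response is continuous, and $\phi_l$ is the $N(\mu_l,\sigma_0^2)$ density, with $\mu_0<\cdots<\mu_m$ and $\sigma_0$ fixed.

*Example* 3. A subject is assigned to one of $m$ ordered groups, and in group $j$ one observes whether $t_j\le x$. For instance, $t_j$ may be the time of tumour onset under treatment $j$ and $x$ the time of examination. The group label is included in $y$. If $\lambda_j(x)$ is the joint design density of the group and $x$, then $J$ is diagonal, with $J_{jj}=\lambda_j/\{G_j(1-G_j)\}$.

### 2.2. The identified set

Let $\mathcal Q$ be the set of probability measures on $T$, and let $d$ be the Wasserstein distance of order one for the maximum norm, which metrizes weak convergence. Write $A^\epsilon$ for the open $\epsilon$-neighbourhood of $A\subset\mathcal Q$. The identified set is the compact convex set
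$$
\mathcal I=\{Q\in\mathcal Q:Q_j=G_j\text{ on }[0,1),\ j=1,\ldots,m\}.
$$
All its members generate the same data. One of them is the rank-preserving law, under which $s_t(x)$ is the same quantile of the level distribution at every $x$.

## 3. POSTERIOR CONCENTRATION WITHIN THE IDENTIFIED SET

### 3.1. A variational principle

Put
$$
\ell=\tfrac13\log n,\qquad K=(n/\ell)^{1/3},\qquad r_n=K\ell=n/K^2 .
$$
Let $e^Q=(Q_j-G_j)_{j=1}^m$, and let $N(Q)$ be the number of support points of $Q$, possibly infinite. Define the energy
$$
F_n(Q)=K^2D(Q)+\frac{N(Q)}K,\qquad D(Q)=\frac12\int_0^1(e^Q)^{\mathrm T}Je^Q\,dx,
$$
and the excess energy $\Delta_n(A)=\inf_AF_n-\inf_{\mathcal Q}F_n$.

**THEOREM 1.** *Under Assumptions 1 and 2, the following holds almost surely. For every $\epsilon>0$, all sufficiently large $n$ and every Borel set $A\subset\mathcal Q$,*
$$
\Pi_n(A)\le\exp\big(-r_n[\min\{\Delta_n(A^\epsilon),1/\epsilon\}-\epsilon]\big),
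$$
*and, if $\Delta_n(A)\le1/\epsilon$,*
$$
\Pi_n(A^\epsilon)\ge\exp[-r_n\{\Delta_n(A)+\epsilon\}].
$$

Neither $H$ nor $\alpha$ appears in $F_n$. In particular, the beliefs about dependence among thresholds that are expressed in $H$ have no effect at this exponential scale.

### 3.2. What the posterior rules out

For $1\le b<m$ and $0<x<1$, let
$$
\mathcal E_b(x)=\{t:0<t_b<x,\ t_{b+1}=1\},\qquad
\mathcal L_b(x)=\{t:t_b=0,\ x<t_{b+1}<1\}.
$$
Subjects in $\mathcal E_b(x)$ rise to level $b$ before dose $x$ and stay there. Subjects in $\mathcal L_b(x)$ start at level $b$ and leave it after dose $x$. Define
$$
\mathcal M=\big[Q\in\mathcal I:\ Q\{\mathcal E_b(x)\}\,Q\{\mathcal L_b(x)\}=0\text{ for all }b\text{ and }x\big].
$$

**THEOREM 2.** *Under Assumptions 1 and 2, $\mathcal M$ is nonempty and compact, and for every $\epsilon>0$,*
$$
\limsup_{n\to\infty}r_n^{-1}\log\Pi_n\{d(Q,\mathcal M)\ge\epsilon\}<0
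$$
*almost surely. If $G_b(x)>G_b(0)$ and $G_{b+1}(1)>G_{b+1}(x)$ for some $b$ and $x$, then $\mathcal M$ is nowhere dense in $\mathcal I$.*

The posterior thus learns the conditional distributions correctly, but also becomes certain that two kinds of subject cannot both be present. Under the last condition of the theorem, an open dense set of laws in $\mathcal I$ contain both kinds. Each such law has a neighbourhood of exponentially small posterior probability, even when it generated the data.

## 4. OPTIMAL TRANSPORT AND THE DESIGN

### 4.1. The large deviation principle

The limit can be computed when errors at different thresholds do not interact.

*Assumption* 3. The unit interval can be cut into finitely many open intervals, called pieces, on each of which every $g_j$ is either zero or uniformly continuous and bounded away from zero. On each piece, $J_{jj'}g_jg_{j'}=0$ for $j\ne j'$.

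The second requirement is automatic in Example 3. It holds in Example 1 if adjacent $G_j$ increase on disjoint dose ranges, and in Example 2 if all the $G_j$ do.

Let $c_j(x)=J_{jj}(x)/\{96g_j(x)\}$ on the pieces where $g_j>0$, and let $c_j=0$ elsewhere, including at $0$ and $1$. Define
$$
\mathcal C(Q)=\int\{c_1(t_1)+\cdots+c_m(t_m)\}^{1/3}\,dQ(t). \tag{2}
$$
Minimizing $\mathcal C$ over $\mathcal I$ is a multimarginal transport problem with an order constraint.

**THEOREM 3.** *Under Assumptions 1–3, let $\mathcal R(Q)=3\{\mathcal C(Q)-\min_{\mathcal I}\mathcal C\}$ on $\mathcal I$, and let $\mathcal R=\infty$ elsewhere. Almost surely, for all closed $A$ and open $O$ in $\mathcal Q$,*
$$
\limsup_{n\to\infty}r_n^{-1}\log\Pi_n(A)\le-\inf_A\mathcal R,\qquad
\liminf_{n\to\infty}r_n^{-1}\log\Pi_n(O)\ge-\inf_O\mathcal R .
$$
*In particular, the posterior concentrates on the minimizers of* (2) *over $\mathcal I$, and converges to a point mass if the minimizer is unique.*

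### 4.2. Dependence on the design

Consider Example 1 with three categories and
$$
G_1(x)=0.6+0.4\min(x,\tfrac12),\qquad G_2(x)=0.2+0.4\max(x-\tfrac12,0).
$$
The proportion of subjects affected by dose can be anywhere in $[0.2,0.4]$. Here $c_1\propto\lambda(x)/(1-x^2)$ on $(0,\frac12)$ and $c_2\propto\lambda(x)/\{x(2-x)\}$ on $(\frac12,1)$.

The cube root is strictly concave, so cyclical monotonicity (Villani, 2009, Theorem 5.10) shows that the comonotone coupling of $c_1(t_1)$ and $c_2(t_2)$ is the only optimal one. Both variables vanish with probability $0.8$, and this coupling is attainable in $\mathcal I$. Under it the proportion affected is $0.2$, and every affected subject passes through all three categories.

For the uniform design, $c_1$ increases and $c_2$ decreases. The posterior converges to the single law under which affected subjects have $t_2=1-t_1$. For $\lambda(x)\propto e^{2x}$ both functions increase, and it converges to the law with $t_2=t_1+\frac12$. With the same population and the same prior, the correlation between the thresholds of affected subjects in the limiting law is $-1$ for one design and $+1$ for the other.

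For two groups, the design can produce every conclusion that Theorem 2 allows.

**COROLLARY 1.** *In Example 3 with $m=2$, let the $G_j$ and $H$ satisfy Assumptions 1–3. For every $Q^\dagger\in\mathcal M$ and $\epsilon>0$, there are positive continuous design densities $\lambda_1,\lambda_2$, not depending on $H$ or $\alpha$, such that $\Pi_n\{d(Q,Q^\dagger)<\epsilon\}\to1$ almost surely.*

## 5. A PRIOR ON THE PRECISION

In computation $\alpha$ is often given a gamma prior, as in Wang & Dunson (2011). Additional atoms then become cheaper, and the preceding theorems no longer apply. The lost uncertainty need not return.

**THEOREM 4.** *Let Assumptions 1 and 2 hold and let $\alpha$ have a gamma prior. Suppose that every $g_j$ is bounded away from zero, that $G_{j+1}(1)<G_j(0)$ for $1\le j<m$, and that each marginal of $H$ has a bounded density on $(0,1)$. For every Borel set $A\subset T$ with $H(A)>0$, there is an $\eta>0$ such that $\Pi_n\{Q(A)\ge\eta\}\to1$ almost surely.*

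Apply this to compact subsets of $\mathcal E_1(\frac12)$, $\mathcal L_1(\frac12)$ and $T_{02}$. We obtain a closed set of laws, disjoint from $\mathcal M$, whose posterior probability tends to one under the gamma prior and to zero under every fixed $\alpha$.

In this setting the rank-preserving law charges $\mathcal E_1(\frac12)$ and $\mathcal L_1(\frac12)$ but not $T_{02}$. Both analyses therefore give vanishing probability to a neighbourhood of rank preservation, although it reproduces the distribution of the data exactly.

## APPENDIX

### Preliminary results

Constants $C$ may change from line to line. They may depend on a stated bound for the energy, but not on $n$ or on the small parameters in a construction. Norms of functions are taken over $[0,1)$. Let $k=\lceil K\rceil$, let $I_1,\ldots,I_k$ partition $(0,1)$ into intervals of equal length, and put $\pi_0=\min_{l,x}\{G_l(x)-G_{l+1}(x)\}$.

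Write
$$
\rho_Q=\frac{f(\cdot\mid\cdot\,;Q)}{f_0}-1=\sum_je^Q_j\,\frac{\phi_j-\phi_{j-1}}{f_0}.
$$
The coefficients of the $e_j^Q$ are bounded by $1/\pi_0$. Moreover, $E\rho_Q=0$ and $E\rho_Q^2=2D(Q)$.

Let $\psi(u)=u-\log(1+u)$ for $u\ge-\frac12$, let $\psi(u)=\psi(-\frac12)$ for $-1\le u<-\frac12$, and put $\Psi(Q)=E\psi(\rho_Q)$. Then $\Psi(Q)$, $D(Q)$ and $\|e^Q\|_2^2$ are comparable up to constants. Denote the loglikelihood ratio by $\Lambda_n(Q)=\sum_i\log\{1+\rho_Q(x_i,y_i)\}$.

The first lemma combines the quantile construction used by Wang & Dunson (2011, Lemma A1) with systematic sampling.

**LEMMA A1.** *Let $U_1\ge\cdots\ge U_m$ be nondecreasing right-continuous functions from $[0,1)$ to $[0,\mu]$. They are the marginal distribution functions of a measure of mass $\mu$ on $T$. For each integer $M\ge1$, there is also a random measure consisting of $M$ atoms of weight $\mu/M$ whose marginal distribution functions are unbiased for the $U_j$ and uniformly within $\mu/M$ of them.*

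*Proof.* Let $t_j(u)=\inf\{x:U_j(x)\ge u\}$, with $\inf\emptyset=1$. For the first claim, take the image of Lebesgue measure on $(0,\mu]$. For the second, use the atoms $t\{(i-\xi)\mu/M\}$, $i=1,\ldots,M$, with $\xi$ uniform on $[0,1)$. The number with $t_j\le x$ is $\lfloor MU_j(x)/\mu+\xi\rfloor$. $\square$

**LEMMA A2.** *Let $R=R^{(n)}\in\mathcal Q$ satisfy $D(R)=O(K^{-2})$. There is an image $R^*$ of $R$, under a map that moves points by $o(1)$, such that*

(i) *$\|e^{R^*}\|_\infty\to0$;*

(ii) *$D(R^*)\le\min\{D(R),\Psi(R)\}+o(K^{-2})$;*

(iii) *$\sum_lR^*(t_j\in I_l)^2\le C/K$ for every $j$.*

*Proof.* Write $e=e^R$. Averaging with respect to $dx/x$ gives $a\in[K^{-1},K^{-3/4}]$ with $a|e(a)|^2\le C/(K^2\log K)$. Choose $a'$ similarly for $e(1-a')$. Send coordinates at most $a$ to $0$, and those above $1-a'$ to $1$.

The error is unchanged on $[a,1-a']$. On $[0,a]$ it becomes $e(a)+O(a)$, which tends to zero and has squared integral $o(K^{-2})$. The other end is similar. The monotone functions $R_j^*$ now converge to the continuous $G_j$ in $L_2$ and at both ends, which gives (i). Hence $\rho_R\to0$ uniformly for $x\in[a,1-a']$, and (ii) follows from $\psi(u)\sim u^2/2$.

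For $1<l<k$ and $x\in I_{l-1}$,
$$
R^*(t_j\in I_l)\le|e_j^{R^*}(x)|+|e_j^{R^*}(x+2/k)|+C/k .
$$
Square, average over $x$ and sum over $l$. The two end intervals carry no mass, if $1/k$ is assigned to $I_1$ and $1-1/k$ to $I_{k-1}$. This proves (iii). $\square$

We shall also use the following fact:
$$
R^{(n)}\to Q\in\mathcal I,\quad\|e^{R^{(n)}}\|_\infty\to0\quad\Longrightarrow\quad R^{(n)}(B)\to Q(B) \tag{A1}
$$
for every product $B$ of intervals, possibly degenerate. Indeed, the indicator of each side agrees with a continuous function outside arbitrarily short subintervals of $(0,1)$. Such a subinterval has marginal mass at most $C$ times its length plus $o(1)$.

**LEMMA A3.** *For each $\eta\in(0,1)$ there is a $C_\eta$ such that, almost surely, for all large $n$ and all $Q$,*
$$
\Lambda_n(Q)\le-(1-\eta)n\Psi(Q)+C_\eta n^{1/3}.
$$
*If $\rho_Q\ge-\frac12$, then also $\Lambda_n(Q)\ge-(1+\eta)n\Psi(Q)-C_\eta n^{1/3}$.*

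*Proof.* The function $\chi_Q=\rho_Q-\psi(\rho_Q)$ is at least $\log(1+\rho_Q)$, with equality when $\rho_Q\ge-\frac12$. It is uniformly bounded, has mean $-\Psi(Q)$, and has second moment at most $C\Psi(Q)$. It is also Lipschitz in the monotone functions $Q_j(x)$. Its $L_2$ bracketing entropy at radius $u$ is therefore at most $C/u$ (van der Vaart & Wellner, 1996, Theorem 2.7.5).

Let $Z_\delta$ be the supremum of $|\sum_i\chi_Q(x_i,y_i)+n\Psi(Q)|$ over $\Psi(Q)\le\delta^2$. The bracketing integral is at most $C\delta^{1/2}$, so their Lemma 3.4.2 gives
$$
EZ_\delta\le C\{(n\delta)^{1/2}+\delta^{-1}\}.
$$
Talagrand's inequality (Massart, 2000) gives
$$
\mathrm{pr}\big[Z_\delta>2EZ_\delta+C\{(n\delta^2u)^{1/2}+u\}\big]\le e^{-u}.
$$
For sufficiently large $B=B(\eta)$, it follows that $\mathrm{pr}(Z_\delta>\eta n\delta^2/4)\le\exp(-n\delta^2/B)$ whenever $\delta\ge Bn^{-1/3}$. Sum over $\delta=2^iBn^{-1/3}$, $i\ge0$, and over $n$, and apply the Borel–Cantelli lemma. For each $Q$, use the smallest such $\delta$ with $\Psi(Q)\le\delta^2$. $\square$

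### The prior mass estimate

**LEMMA A4.** *If $F_n(R)$ is bounded along a sequence $R=R^{(n)}$, then for every $\epsilon>0$ and all large $n$,*
$$
\Pi\{d(Q,R)<\epsilon,\ \rho_Q\ge-\tfrac12,\ K^2\Psi(Q)\le K^2D(R)+\epsilon\}\ge\exp[-r_n\{N(R)/K+\epsilon\}].
$$

*Proof.* By Lemma A2, we may assume that $R$ satisfies (i) and (iii). Fix a small $\delta$ with $1/\delta$ an integer. We shall choose $\gamma>0$ small in terms of $\delta$, and then let $n\to\infty$. Terms $O(K)$ in logarithms of probabilities may depend on $\delta$ and $\gamma$.

*Step* 1: *batches of interchangeable atoms.* Split the atoms of $R$ into parts of weight at most $1/(\delta K)$. This adds at most $\delta K$ atoms. Replace each weight $u$ by the largest multiple of $\delta/K$ not exceeding $(1-\delta)u$, and discard zeros. The resulting measure $R'$ satisfies $R-R'\ge\delta R$ and $|R-R'|\le C\delta$.

Classify its atoms by weight, by face, and by the cube containing them in a grid of mesh $\delta$. The number of classes is bounded in terms of $\delta$.

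In a class with $v$ free coordinates, sort the values of each free coordinate separately. Order statistics of equal rank remain ordered across coordinates. Cut each sorted list into consecutive blocks of $L=\lfloor\gamma K\rfloor$ values. The $i$th *batch* consists of block $i$ of the first free coordinate, block $i+2$ of the second, and so on, whenever all these blocks are complete. If $v=0$, a batch is simply $L$ members of the class. At most $2mL$ values of each coordinate are unused in each class.

A complete block carries mass at least $\gamma\delta/2$. By (i) and the Lipschitz condition, its values span an interval of length at least some $\sigma=\sigma(\delta,\gamma)>0$. Since a block is skipped, all values of one free coordinate in a batch exceed all values of the preceding one by at least $\sigma$. Every matching of the blocks in a batch therefore gives $L$ points of the same face and cube.

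Choose any such matchings, and give the points the weight of their class. This defines a measure $W$ with weights $w_1,\ldots,w_{N_1}$, where $N_1\le N(R)+\delta K$. Each marginal of $W$ is dominated by that of $R$. Thus $U_j=R_j-W_j$ is nondecreasing, with values in $[0,1-|W|]$. The unused mass $|R'|-|W|$ is at most $\gamma$ times a constant depending on $\delta$. For small $\gamma$ and large $n$, therefore,
$$
U_j-U_{j+1}\ge\delta\pi_0/2\quad(1\le j<m),\qquad\delta\le1-|W|\le C\delta. \tag{A2}
$$
By Lemma A1, the $U_j$ are the marginals of a measure $U$ of mass $1-|W|$.

*Step* 2: *locations.* Divide each $I_l$ into $1/\delta$ equal windows. Allocate $\theta_1,\ldots,\theta_{N_1}$ to the batches, $L$ to each. Require those allocated to a batch to lie in its face and to have, in each free coordinate, the same window counts $\omega$ as the corresponding block.

Their free coordinates are then at least $\sigma/2$ apart. For one batch, the permitted set has Lebesgue measure
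$$
\prod_{\text{free coordinates}}\frac{L!\,(\delta/k)^L}{\prod_{\text{windows}}\omega!}.
$$
Every weight is at least $\delta/K$. Summing over all batches, coordinates and windows, (iii) gives
$$
\sum\log\omega!\le\sum\omega^2\le(K/\delta)^2\sum_{j,l}R(t_j\in I_l)^2=O(K).
$$
Since $L!\ge(L/e)^L$, Assumption 2 shows that all the location requirements hold with probability at least $e^{-O(K)}$.

On this event, let $\tilde W=\sum_{h\le N_1}w_h\delta_{\theta_h}$. The difference $|\tilde W_j(x)-W_j(x)|$ is at most the marginal $R$-mass of the window containing $x$. Hence, by (iii),
$$
\|\tilde W_j-W_j\|_2^2\le C\delta/K^2,\qquad\|\tilde W_j-W_j\|_\infty=o(1). \tag{A3}
$$

*Step* 3: *weights and corrections.* Require $w_h-\delta/K<p_h<w_h$ for $h\le N_1$. Given these weights and locations, put
$$
\tilde U=U+\sum_{h\le N_1}(w_h-p_h)\delta_{\theta_h}.
$$
Its mass is $1-\sum_{h\le N_1}p_h\in[\delta,C\delta]$. Apply Lemma A1 with $\xi=\frac12$ and $M=\lceil\delta^{1/2}K\rceil$. This gives $M$ target atoms that reproduce its marginals within $C\delta^{1/2}/K$.

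By (A2), $\tilde U_j-\tilde U_{j+1}\ge\delta\pi_0/2$. By (i) and (A3), $\tilde U_j(x')-\tilde U_j(x)\le C(x'-x)+o(1)$ for $x<x'$. The free coordinates of each target are consequently at least $\delta/C$ apart.

Require each of the next $M$ atoms to lie in the face of its target and within $K^{-3}$ of it. Conditionally, each requirement has probability at least a positive constant, depending on $\delta$, times $K^{-3m}$. Require also that each of their weights fall short of $|\tilde U|/M$ by an amount between $K^{-3}$ and $2K^{-3}$.

With $z_h=1-p_1-\cdots-p_h$, the first $N'=N_1+M$ weights have joint density
$$
\alpha^{N'}z_{N'}^{\alpha-1}\prod_{h<N'}z_h^{-1},
$$
which is at least $\alpha^{N'}K^{-3\alpha}$ on our event. Integrating first over the last $M$ atoms and weights, we find that the whole event has log probability at least
$$
-\{N_1+3(m+1)M\}\log K-O(K)\ge-r_n\{N(R)/K+C\delta^{1/2}+o(1)\}.
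$$

*Step* 4: *accuracy.* The measure $\sum_{h\le N_1}p_h\delta_{\theta_h}+\tilde U$ has marginals $R_j+\tilde W_j-W_j$. Moving the target atoms changes marginals by $O(K^{-3/2})$ in $L_2$ and by at most $C\delta$ uniformly. The mass beyond index $N'$ is $O(K^{-2})$. Thus (A3) gives
$$
\|Q_j-R_j\|_2\le C\delta^{1/2}/K,\qquad\|e^Q\|_\infty\le C\delta
$$
for large $n$. It follows that $\rho_Q\ge-\frac12$ and $K^2\Psi(Q)\le K^2D(R)+C\delta^{1/2}$. Apart from mass $C\delta$, the construction moves points by at most $\delta+o(1)$, so $d(Q,R)\le C\delta$. Take $\delta$ small. $\square$

### Proofs of the main results

*Proof of Theorem* 1. Work on the event of probability one on which Lemma A3 holds for all rational $\eta$. Let $Z(A)=\int_Ae^{\Lambda_n}\,d\Pi$, and let $A=A_n$ be any sequence of Borel sets. If $\inf_AF_n$ is bounded, Lemmas A3 and A4 give
$$
r_n^{-1}\log Z(A^\epsilon)\ge-\inf_AF_n-o(1). \tag{A4}
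$$

For the converse, let $\tau$ be the first index with $1-p_1-\cdots-p_\tau\le1/\ell$. The variables $-\log(1-V_h)$ are exponential with rate $\alpha$, so $\tau-1$ is Poisson with mean $\alpha\log\ell$. Put $S=K^2\Psi(Q)+\tau/K$.

Consider any sequence of realizations along which $S$ is bounded. Apply Lemma A2, and then use Lemma A1 to replace the image of the tail after index $\tau$ by $\lceil K\ell^{-1/2}\rceil$ atoms. The replacement changes marginals by $o(1/K)$. The resulting $\hat Q$ satisfies $d(\hat Q,Q)\to0$ and $F_n(\hat Q)\le S+o(1)$.

Hence, if $b_n\le\inf_{A^\epsilon}F_n$ is bounded, then $S\ge b_n-o(1)$ uniformly on $\{Q\in A\}$. Since $n\Psi(Q)=r_nS-\ell\tau$, Lemma A3 gives
$$
Z(A)\le\exp\{-(1-\eta)r_nb_n+o(r_n)\}\,E_\Pi e^{(1-\eta)\ell\tau}.
$$
The logarithm of the last expectation is at most $\ell+\alpha n^{(1-\eta)/3}\log\ell=o(r_n)$. As $\eta$ is arbitrary,
$$
r_n^{-1}\log Z(A)\le-b_n+o(1). \tag{A5}
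$$

Lemma A1 with $U_j=G_j$ and $M=k$ shows that $\inf F_n$ is bounded. Thus (A4) and (A5) give $r_n^{-1}\log Z(\mathcal Q)=-\inf F_n+o(1)$. Dividing by $Z(\mathcal Q)$ proves both bounds. They are uniform in $A$ because the sequence $A_n$ was arbitrary. $\square$

*Proof of Theorem* 2. By (A1), $\mathcal M$ is closed. By compactness and Theorem 1, its nonemptiness and the exponential bound will follow if every limit $Q$ of a sequence $R=R^{(n)}$ with $F_n(R)-\inf F_n\to0$, along any subsequence of sample sizes, belongs to $\mathcal M$.

Such a limit lies in $\mathcal I$, and we may assume that $R$ satisfies (i) and (iii) of Lemma A2. Suppose that $Q\notin\mathcal M$. By (A1), there are $b$, $x$ and $\beta>0$ such that $R$ eventually gives mass at least $2\beta$ to each of $\mathcal E_b(x)$ and $\mathcal L_b(x)$.

By (iii), the squared weights of the atoms having a free coordinate sum to at most $C/K$. For a large fixed $B$, each of the two sets therefore contains a list of atoms with weights at most $B/K$ and total weight at least $\beta$.

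Represent the first list by consecutive intervals, with lengths equal to the weights, starting at $0$. Do the same for the second, starting at a uniform point $\xi\in[0,\beta/2]$. Cut the line at all endpoints. A resulting segment covered by both lists represents equal masses at some $t\in\mathcal E_b(x)$ and $t'\in\mathcal L_b(x)$. Transfer these masses to
$$
(t_1,\ldots,t_b,t'_{b+1},\ldots,t'_m),\qquad(t'_1,\ldots,t'_b,t_{b+1},\ldots,t_m).
$$
The first point, which we call the merged atom, is in $T$ because $t_b<x<t'_{b+1}$. The second is always the constant trajectory at level $b$. All marginals are unchanged. Counting one atom for each segment and one for this constant, the number of atoms increases by at most two.

Fix $\eta\in(0,1)$. The first list has at least $\beta K/(2B)-1$ endpoints in $[\beta/2,\beta)$. The gaps in the second list are at most $B/K$. Each of these endpoints is therefore followed by an endpoint of the second list within distance $\eta/K$ with probability at least $\eta/B-o(1)$.

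With $a=\beta/(3B^2)$, some choice of $\xi$ thus produces $\lfloor a\eta K\rfloor$ merged atoms of weight at most $\eta/K$. Their total mass is at most $a\eta^2$. Replace them by $M=\lceil\eta^{4/3}K\rceil$ atoms using Lemma A1. The replacement is unbiased and $D$ is quadratic, so the expected increase in $K^2D$ is at most $CK^2(\eta^2/M)^2\le C\eta^{4/3}$. Some realization therefore has energy at most
$$
F_n(R)-a\eta+C\eta^{4/3}+o(1).
$$
For small $\eta$ this contradicts the choice of $R$.

For the last assertion, let $W$ have density $\eta g_b$ on $T_{b-1,b}$ and density $\eta g_{b+1}$ on $T_{b,b+1}$. For small $\eta$, the functions $G_j-W_j$ satisfy Lemma A1 with $\mu=1-|W|$. Adding the resulting measure to $W$ gives a law $Q'\in\mathcal I$ that charges both $\mathcal E_b(x)$ and $\mathcal L_b(x)$. For every $Q\in\mathcal I$ and $u\in(0,1]$, the law $(1-u)Q+uQ'$ lies in $\mathcal I\setminus\mathcal M$. $\square$

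The next construction is used for both Theorem 3 and Corollary 1. A *cell* is a product whose sides are $\{0\}$, $\{1\}$ or intervals of a grid on $(0,1)$ with mesh $h$.

**LEMMA A5.** *Let Assumptions 1 and 3 hold, and let $Q\in\mathcal I$ and $\delta\in(0,1)$. For all sufficiently fine grids, there are cells $B\subset T$, masses $q_B>0$ and a measure $U$ with $|U|\le2\delta$ that have the following properties.*

(i) *The $q_B$ are the cell masses of a measure obtained from a submeasure of $Q$ by moving free coordinates by at most $mh$, within their pieces. Each free side of $B$ lies in a piece.*

(ii) *Each free side of $B$ contains an interval $S_{Bj}$, called a slot, with $\int_{S_{Bj}}g_j=q_B$. For fixed $j$, the slots are disjoint.*

(iii) *If $W_B$ is a measure of mass $q_B$ on $B$ whose free marginals have densities $g_j1_{S_{Bj}}$, then $U+\sum_BW_B\in\mathcal I$.*

*Proof.* Discard the trajectories having a free coordinate within $(m+1)h$ of an end of a piece. Their mass is $O(h)$. Multiply the rest by $1-\delta$, and add $jh$ to each free coordinate $t_j$. Distinct free coordinates now lie in distinct grid intervals, so every charged cell is contained in $T$.

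The $j$th marginal mass in a charged grid interval $I$ is at most $(1-\delta)\int_{I-jh}g_j$. By Assumption 3, this is at most $\int_Ig_j$ for small $h$. Disjoint slots can therefore be chosen.

The marginals of $W=\sum W_B$ are dominated by those of $Q$, and $W_j=(1-\delta)G_j+O(h)$. Thus the functions $G_j-W_j=\delta G_j+O(h)$ are nondecreasing and ordered, and Lemma A1 supplies $U$. $\square$

*Proof of Theorem* 3. The functional $\mathcal C$ is continuous on $\mathcal I$. To see this, approximate each $c_j$ in $L_1$ of the fixed $j$th marginal by a nonnegative continuous function, and use $|u^{1/3}-v^{1/3}|\le|u-v|^{1/3}$. We prove matching bounds for the energy.

*Lower bound.* Let $R=R^{(n)}\to Q$ with bounded energy. Then $Q\in\mathcal I$, and by Lemma A2 we may assume that $e=e^R$ tends uniformly to zero.

Fix a small $\eta$. Remove the $\eta$-neighbourhoods of the ends of the pieces, and cut what remains into intervals $I$ of length at most $\eta^3$. Take them so short that $J\ge(1-\eta)J_I$ on $I$, where $J_I$ is the value at the midpoint. On $I$, let $z$ be $e$ minus its average over $I$. Then
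$$
\int_Ie^{\mathrm T}Je\ge(1-\eta)\int_Iz^{\mathrm T}J_Iz .
$$

On a piece where $g_j=0$, the function $e_j$ is monotone, and hence bounded by $C/(K\eta^{1/2})$ on the retained part. Summing squared oscillations gives $\sum_I\int_Iz_j^2\le C\eta^2/K^2$ there. By the Cauchy–Schwarz inequality, all terms involving such coordinates contribute at most $C\eta/K^2$ in absolute value. The remaining off-diagonal terms vanish by Assumption 3.

Now suppose that $g_j>0$ on $I$. Choose $x$ and $x'$ in the first and last fractions $\eta$ of $I$ so that $z_j(x)$ and $z_j(x')$ are $O(1/K)$, the partition being fixed. Between jumps, $z_j'=-g_j$. A jump of size $w$ increases $z_j^3$ by at least $w^3/4$. Integrating $d(z_j^3)$ gives
$$
\int_x^{x'}z_j^2g_j\ge\frac1{12}\sum_{x<t_j\le x'}w_t^3-O(K^{-3}),
$$
where the sum is over atoms $t$ of $R$, with weights $w_t$. Coincident coordinates cause no difficulty, since $(\sum w)^3\ge\sum w^3$.

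Let $\tilde c_j=(1-\eta)(J_I)_{jj}/(96\sup_Ig_j)$ on the central fraction $1-2\eta$ of each such $I$, let $\tilde c_j=0$ elsewhere, and put $\tilde c(t)=\sum_j\tilde c_j(t_j)$. The arithmetic-geometric mean inequality gives
$$
F_n(R)\ge\sum_t\{4K^2\tilde c(t)w_t^3+K^{-1}\}-C\eta-o(1)\ge3\int\tilde c^{1/3}\,dR-C\eta-o(1).
$$
Apply (A1) and then let $\eta\to0$, to obtain $\liminf F_n(R)\ge3\mathcal C(Q)$.

*Upper bound.* Apply Lemma A5 to $Q\in\mathcal I$. Keep each constant cell as one atom. For any other cell, put
$$
c_B=\sup_{t\in B}\sum_jc_j(t_j),\qquad N_B=\lceil2Kq_Bc_B^{1/3}\rceil,\qquad w_B=q_B/N_B .
$$
Divide each slot $S_{Bj}$ into $N_B$ intervals of equal $g_j$-mass. Place an atom of weight $w_B$ at the point whose free coordinates are the medians of the $i$th intervals, for $i=1,\ldots,N_B$.

Before $U$ is discretized, the error $e_j$ vanishes off the slots, and $\int e_j^2g_j=w_B^3/12$ on each of these intervals. Cross terms vanish by Assumption 3. Hence
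$$
K^2D\le4K^2\sum_Bq_Bc_Bw_B^2\le\sum_Bq_Bc_B^{1/3},\qquad K^{-1}\sum_BN_B\to2\sum_Bq_Bc_B^{1/3}.
$$
Replacing $U$ by $\lceil\delta^{1/2}K\rceil$ atoms through Lemma A1 adds at most $C\delta^{1/2}$ to the sum of these two quantities. The resulting law is within $2\delta+(m+1)h$ of $Q$. By uniform continuity on the pieces, $\limsup_{h\to0}\sum_Bq_Bc_B^{1/3}\le\mathcal C(Q)$. A diagonal argument now gives $R^{(n)}\to Q$ with $\limsup F_n(R^{(n)})\le3\mathcal C(Q)$.

*Conclusion.* By compactness, the two bounds imply $\inf F_n\to3\min_{\mathcal I}\mathcal C$. They also give $\liminf\Delta_n(A)\ge\inf_A\mathcal R$ for closed $A$, and $\limsup\Delta_n(O)\le\inf_O\mathcal R$ for open $O$. For the closed-set bound, apply Theorem 1 and let $\epsilon\to0$, using lower semicontinuity of $\mathcal R$. For the open-set bound, apply it to small balls whose $\epsilon$-neighbourhoods lie in $O$. $\square$

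*Proof of Corollary* 1. A law in $\mathcal I$ is determined by its restriction to $T_{02}$. Its parts on $T_{01}$ and $T_{12}$ follow by subtraction from $g_1$ and $g_2$, and the constant trajectories then follow from $G_1(0)$ and $G_2(0)$. By (A1), restriction is continuous on the compact set $\mathcal I$. By Theorem 3, it therefore suffices to make the restriction of every minimizer of $\mathcal C$ close to that of $Q^\dagger$.

Since $Q^\dagger\in\mathcal M$, there is an $x_*$ such that, $Q^\dagger$-almost surely, $t_1\ge x_*$ on $T_{01}$ and $t_2\le x_*$ on $T_{12}$.

Divide $(0,1)^2$ into $L^2$ equal squares, labelled $1,\ldots,L^2$, and apply Lemma A5 to $Q^\dagger$ with a grid that refines them. For $B\subset T_{02}$, let $u_j$ equal, on $S_{Bj}$, the label of the square containing $B$. Let $u_j=0$ elsewhere. By strict concavity,
$$
\zeta(t)=\{u_1(t_1)+u_2(t_2)\}^{1/3}-2^{-2/3}\{u_1(t_1)^{1/3}+u_2(t_2)^{1/3}\}
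$$
vanishes when the labels agree, and otherwise lies between positive constants depending only on $L$. The integral of the subtracted term is constant on $\mathcal I$. For the law in Lemma A5(iii), the labels agree outside mass $2\delta$.

Since $c_j=\lambda_j/\{96g_jG_j(1-G_j)\}$ where $g_j>0$, we can choose positive continuous $\lambda_j$ with $\sum_j\int|c_j-u_j|^{1/3}g_j\le\delta$. Normalizing the design does not change the minimizers. Every minimizer $Q$ then has $\int\zeta\,dQ\le C_L\delta$, and so
$$
Q\{u_1(t_1)\ne u_2(t_2)\}\le C_L\delta,
$$
for constants $C_L$ depending on $L$.

Points with both labels equal to $i\ge1$ lie in square $i$, and their mass is within $C_L\delta$ of the sum of the $q_B$ in that square. A point of $T_{02}$ with both labels zero either has a coordinate outside all slots, which accounts for mass at most $4\delta$, or satisfies $x_*\le t_1\le t_2\le x_*+3h$, which accounts for mass $O(h)$. Taking $L$ large, then $\delta$ small and then $h$ small gives the required closeness. $\square$

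*Proof of Theorem* 4. In this proof, let $k=\lceil n^{1/3}\rceil$, with the $I_l$ defined accordingly, and let $4\sigma$ be a positive lower bound for the $g_j$. We first show that
$$
\Pi(\|e^Q\|_\infty\le C/k)\ge e^{-Ck}. \tag{A6}
$$
The event $k\le\alpha\le k+1$ has probability at least $e^{-Ck}$. Given $\alpha$, write $Q=\Gamma/|\Gamma|$, where $\Gamma$ is a gamma process with shape measure $\alpha H$.

Let $\Gamma'$ be the restriction of $\Gamma$ to trajectories with at least two free coordinates. Each $\Gamma'(t_j\in I_l)$ is gamma with bounded shape, so it is at most $\sigma$ with probability at least $1/C$. These are decreasing events for the underlying Poisson process, and such events are positively correlated (Last & Penrose, 2018, Theorem 20.4). All $mk$ of them therefore hold with probability at least $e^{-Ck}$.

The variables $\Gamma(T_{j-1,j}\cap\{t_j\in I_l\})$ are independent of one another and of $\Gamma'$, with shapes in $[1/C,C]$. Require successively in $l$ that
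$$
\big|\Gamma(t_j\in I_1\cup\cdots\cup I_l)-k\{G_j(l/k)-G_j(0)\}\big|\le\sigma .
$$
Each requirement confines one new variable to an interval of length $2\sigma$ in $[\sigma,C]$. Together they have conditional probability at least $e^{-Ck}$.

Finally, for each $a$, require the $\Gamma$-mass of the trajectories starting at level $a$ to be within one of $k\{G_a(0)-G_{a+1}(0)\}$. The nonconstant ones have $t_{a+1}$ free, so their mass is at most $k\{G_{a+1}(1)-G_{a+1}(0)\}+\sigma$. As $G_{a+1}(1)<G_a(0)$, the requirement confines $\Gamma(T_{aa})$ to an interval of length two in $[k/C,Ck]$. This variable has shape of order $k$, so the probability is again at least $e^{-Ck}$. Now $\Gamma_j=kG_j+O(1)$ uniformly and $|\Gamma|=k+O(1)$, which proves (A6).

By (A6) and Lemma A3, almost surely, for large $n$ and every event $\mathcal A$ concerning $\alpha$ and the stick-breaking variables,
$$
\Pi_n(\mathcal A)\le e^{Ck}\int_{\mathcal A}e^{-n\Psi(Q)/2}\,d\Pi . \tag{A7}
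$$

Let $\tau$ now be the first index at which the remaining stick has mass at most $\sigma/4$. Cut $(0,1)$ into $4\tau$ equal intervals. At most $\tau$ contain the first coordinate of one of the first $\tau$ atoms, and at most $2\tau$ contain remaining marginal mass greater than $\sigma/(8\tau)$.

On each of at least $\tau$ intervals, therefore, $Q_1$ rises by at most $\sigma/(8\tau)$. But $G_1$ rises by at least $\sigma/(2\tau)$ between any two points half an interval apart. Hence $\Psi(Q)\ge1/(C\tau^2)$, and (A7) gives $\Pi_n(\tau\le\epsilon k)\to0$ for a small fixed $\epsilon$.

Given $\alpha$, the variable $\tau-1$ is Poisson with mean $\alpha\log(4/\sigma)$. Thus, with $N=\lfloor\epsilon k\rfloor$,
$$
\Pi(\tau>\epsilon k,\ \alpha\le\gamma k)\le\{\gamma k\log(4/\sigma)\}^N/N! .
$$
For small fixed $\gamma$, (A7) now gives $\Pi_n(\alpha\le\gamma k)\to0$.

Lastly, $Q(A)<\eta$ implies $\Gamma(A^c)/2-(1-\eta)\Gamma(A)/(2\eta)>0$. Exponentiating and applying Markov's inequality gives
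$$
\Pi\{Q(A)<\eta\mid\alpha\}\le\{2\eta^{H(A)}\}^{\alpha}.
$$
For small fixed $\eta$, (A7) shows that $\Pi_n\{Q(A)<\eta,\ \alpha>\gamma k\}\to0$, which completes the proof. $\square$
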